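# Frozen Witnesses Control the Generalization of Set-Input Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Criteria such as multicalibration evaluate a predictor on a batch by optimizing over an auxiliary witness. Existing bounds on their validation–training gap pay either for the complexity of the witness class or for the information in the whole prediction table. We ask whether it suffices that each *frozen* witness induces a simple loss class, and show that it does. If predictions take $K$ values and every frozen class has pseudo-dimension at most $d$, the worst-case gap after re-optimization is $\Theta(\min\{1,\sqrt{d\log(nK/d)/n}\})$. No other complexity assumption is placed on the witnesses or the predictors. The proof rests on a concentration inequality in which the rank of a matrix replaces the number of its rows in the union bound, with no loss in constants. For Lipschitz scores of real predictions, frozen Rademacher complexity $\mathfrak R$ gives a gap $O(\sqrt{\mathfrak R\log n}+n^{-1/2})$, and the square root is necessary. We obtain population guarantees for multicalibration and realizable multi-group learning over arbitrary families of groups.

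## 1 Introduction

Many evaluation criteria report the outcome of a search. Multicalibration, for example, finds the subgroup and score test on which a predictor is least reliable [2]. Futami and Fujisawa [1] call such criteria *set-input optimization-valued objectives*. They point out that the search may return different witnesses on the training and validation samples, so one cannot simply freeze the training witness and apply a bound for ordinary losses.

There are two known ways around this difficulty. Uniform convergence controls all witnesses at once and pays for the complexity of their class [5–7]. The bound of [1] avoids that cost and pays instead for the information in the entire prediction table. Both can be vacuous when each witness sees only a simple part of a complicated predictor. This leads to our question: **if the objective generalizes for every frozen witness, does it generalize when the witness is re-optimized, and at what price?**

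We answer this question for distribution-free measures of frozen complexity. Our main tool bounds the gap by the *rank* of the events that individual witnesses can observe (Theorem 1). This rank can be exponentially smaller than the number of prediction tables. Frozen pseudo-dimension controls it, which gives the exact worst-case rate for finitely many prediction values (Theorem 2). Re-optimization costs a factor $\sqrt{\log(nK/d)}$, however many witnesses there are.

For real-valued predictions the price can be polynomial. We prove a scale-sensitive bound (Theorem 3), under which a frozen rate $n^{-1/2}$ becomes $n^{-1/4}$ up to logarithms, and this loss is attained (Corollary 2). Finally, we derive population–training bounds. One of them removes the VC dimension of the group family from a recent guarantee for multi-group learning (Corollary 4).

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, and let $\mathcal F$ be a class of predictors $f:\mathcal X\to\mathcal V$. Logarithms are natural unless a base is shown. The symbols $\lesssim$ and $\asymp$ hide universal constants. We assume that the suprema and events below are measurable, as they are for countable classes.

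### 2.1 Set-input objectives and the fCMI bound

We use the setting of [1]. Each witness $\pi\in\Pi$ has a score $\rho_\pi:\mathcal V\times\mathcal Z\to\mathbb R$ and a map $\psi_\pi:\mathbb R\to\mathbb R$. For a sample $s=(z_i)_{i=1}^n$ with $z_i=(x_i,y_i)$, the *frozen* and *re-optimized* objectives are

$$
\phi_\pi(f;s)=\psi_\pi\Big(\frac1n\sum_{i=1}^n\rho_\pi(f(x_i),z_i)\Big),
\qquad
\Phi_n(f;s)=\operatorname{Opt}_{\pi\in\Pi}\phi_\pi(f;s).
$$

Here $\operatorname{Opt}\in\{\sup,\inf\}$, and the optimum is finite. The population value $\Phi(f;\mathcal D)$ replaces the average by an expectation. We use the following normalization throughout.

**Assumption 1.** Every $\rho_\pi$ takes values in $[-1,1]$, and every $\psi_\pi$ is 1-Lipschitz.

Thus replacing one observation changes each frozen objective by at most $2/n$.

Let $\widetilde Z$ be a supersample of $n$ pairs of i.i.d. observations [3]. An independent uniform $U\in\{0,1\}^n$ selects the training sample $S=\widetilde Z_U$. Its complement $\overline U$ selects the validation sample $S'=\widetilde Z_{\overline U}$. A learner sees $S$ and returns $f_W\in\mathcal F$. The selector gap, the learner's gap and the uniform gap are

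$$
\Gamma_{f,\tilde z}(u)=\Phi_n(f;\tilde z_{\overline u})-\Phi_n(f;\tilde z_u),
\qquad
\Delta_\Phi=\Gamma_{f_W,\widetilde Z}(U),
\qquad
G_n=\mathbb E\sup_{f\in\mathcal F}|\Gamma_{f,\widetilde Z}(U)|.
$$

Write $I_{\rm fCMI}=I(f_W(\widetilde X);U\mid\widetilde Z)$, where $f_W(\widetilde X)$ is the table of all $2n$ predictions [4]. The stability bound of [1, Lemma 1] is

$$
|\mathbb E\Delta_\Phi|\le\sqrt{8I_{\rm fCMI}/n}. \tag{1}
$$

### 2.2 Frozen complexity and a motivating example

Freezing $\pi$ leaves the ordinary loss class $\mathcal L_\pi=\{z\mapsto\rho_\pi(f(x),z):f\in\mathcal F\}$. We measure these classes one at a time:

$$
d_{\rm fr}=\sup_\pi\operatorname{Pdim}(\mathcal L_\pi),
\quad
d(\varepsilon)=\sup_\pi\operatorname{fat}_\varepsilon(\mathcal L_\pi),
\quad
\mathfrak R_n=\sup_{\pi,\,z_1,\dots,z_n}\mathbb E_\sigma\sup_{\ell\in\mathcal L_\pi}\frac1n\sum_{i=1}^n\sigma_i\ell(z_i).
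$$

The $\sigma_i$ are independent uniform signs. The pseudo-dimension is the largest number of points $z_i$ with levels $a_i$ on which every pattern of the alternatives $\ell(z_i)\ge a_i$ and $\ell(z_i)<a_i$ occurs. For $\operatorname{fat}_\varepsilon$, the alternatives are $\ell(z_i)\ge a_i+\varepsilon$ and $\ell(z_i)\le a_i-\varepsilon$.

**Multicalibration (MC).** Labels and predictions lie in $[0,1]$. A witness consists of a group $c:\mathcal X\to[0,1]$ from a class $\mathcal C$, a test $h:[0,1]\to[-1,1]$ from a class $\mathcal H$, and a sign $\eta$. The score is $\eta\,c(x)h(v)(y-v)$, each $\psi_\pi$ is the identity, and $\operatorname{Opt}=\sup$. A frozen witness sees the predictor only on $\{c>0\}$.

**Why the existing bounds do not answer the question.** Let $\mathcal F$ be the coordinatewise monotone binary classifiers on $\mathbb R^2$. Let $\mathcal C$ be the indicators of chains, and let $\mathcal H=\{1\}$. On each chain the classifiers are thresholds, so $d_{\rm fr}=1$.

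Now spread half of the input distribution continuously over an antichain and half over a chain. A learner in $\mathcal F$ can memorize its inputs on the antichain, making $I_{\rm fCMI}$ linear in $n$. The class $\mathcal C$ shatters the inputs on the chain, so its Rademacher complexity does not vanish. Our results nevertheless give $G_n\le\sqrt{8\log(4n+2)/n}$ for every distribution.

## 3 Main Results

Section 3.1 gives the rank bound. Sections 3.2 and 3.3 answer our question for finite and real-valued predictions, and Section 3.4 passes to the population. Proofs are in the appendices.

**Table 1.** Worst-case gaps, up to constants and truncation at one. The second row assumes $\mathfrak R\gtrsim1/n$.

| Frozen complexity | One witness | Re-optimized: upper bound | Re-optimized: lower bound |
|---|---|---|---|
| $d_{\rm fr}\le d$, $K$ prediction values | $\sqrt{d/n}$ | $\sqrt{d\log(nK/d)/n}$ | $\sqrt{d\log(nK/d)/n}$ |
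| $\mathfrak R_n\le\mathfrak R$, Lipschitz scores | $\mathfrak R+n^{-1/2}$ | $\sqrt{\mathfrak R\log n}$ | $\sqrt{\mathfrak R}$ |

### 3.1 Rank bound for set-input objectives

Fix a supersample $\tilde z$ and a nonempty class $\mathcal G\subseteq\mathcal F$. Each witness partitions $\mathcal G$ into *cells*: two predictors share a cell if that witness gives them equal scores at all $2n$ points. The *evaluated rank* is

$$
r(\mathcal G,\tilde z)=\dim\operatorname{span}\{\mathbf 1_C\in\mathbb R^{\mathcal G}: C\text{ is a cell of some }\pi\in\Pi\}.
$$

Write $r_n=\sup_{\tilde z}r(\mathcal F,\tilde z)$.

**Theorem 1 (Rank bound).** For every $\mathcal G$, $\tilde z$ and $\lambda>0$,

$$
\mathbb E_U\exp\Big\{\lambda\sup_{f\in\mathcal G}\Gamma_{f,\tilde z}(U)\Big\}\le r(\mathcal G,\tilde z)\cosh(2\lambda/n)^n. \tag{2}
$$

Consequently, $G_n\le\sqrt{8\log(2r_n)/n}$.

Moreover, let $T$ be any random variable, and let $\mathcal G_{T,\widetilde Z}$ be a class determined by $(T,\widetilde Z)$ that contains $f_W$ almost surely. Then

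$$
|\mathbb E\Delta_\Phi|\le\sqrt{\frac8n\Big(I(T;U\mid\widetilde Z)+\mathbb E\log r(\mathcal G_{T,\widetilde Z},\widetilde Z)\Big)}. \tag{3}
$$

**Interpretation.** Form the incidence matrix whose rows are prediction tables and whose columns are cells. A union bound over predictors counts its rows, while a union bound over witnesses and their score tables counts its columns. Inequality (2) pays only for its rank. Equality holds for a single average whose scores are $1$ and $-1$ in each pair.

Taking $T=f_W(\widetilde X)$, and letting $\mathcal G_{T,\widetilde Z}$ consist of the predictors with that table, makes the rank one. Thus (3) contains (1) with the same constant. A coarser $T$ trades information for rank.

The proof compares two samples through the flags of subspaces spanned by their high-valued cells. Submodularity of dimension gives a four-point inequality for these flags, which lets us exchange the samples one pair at a time.

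### 3.2 Pseudo-dimension certificate and the exact rate

Different witnesses have different cells. When the frozen classes are simple, however, all cell indicators lie in one space of low-degree polynomials in the predictions.

**Lemma 1 (Pseudo-dimension certificate).** Let $K\ge2$ and $1\le d\le n$. If $|\mathcal V|\le K$ and $d_{\rm fr}\le d$, then

$$
r_n\le\sum_{k=0}^d\binom{2n}{k}(K-1)^k\le(2enK/d)^d.
$$

**Theorem 2 (Exact price of re-optimization).** Let $K\ge2$ and $1\le d\le n$. Over all objectives, classes and distributions with $|\mathcal V|\le K$ and $d_{\rm fr}\le d$,

$$
\sup G_n\asymp\min\Big\{1,\sqrt{\frac{d\log(nK/d)}n}\Big\}.
$$

The lower bound holds for $\mathbb E\Delta_\Phi$ under a deterministic learner. For $K=2$ and $n\ge1024d$, it is attained by an MC objective with $\operatorname{VCdim}(\mathcal F)\le d$.

For ordinary losses, chaining removes the logarithm from the VC bound. Theorem 2 shows that this is impossible for multicalibration. It also shows that some restriction on the prediction space is needed: with $K=2^n$, the gap can be constant even though $d_{\rm fr}=1$.

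**Corollary 1 (Multicalibration).** Suppose $\mathcal F\subseteq[0,1]^{\mathcal X}$ has pseudo-dimension at most $d\in[1,n]$ on each set $\{c>0\}$, $c\in\mathcal C$. Let $\mathcal H$ consist either of the indicators of $B$ intervals, or of 1-Lipschitz tests, in which case put $B=1$. Then

$$
G_n\lesssim\sqrt{\frac{d\log(en/d)+\log B}{n}}.
$$

Corollary 2 of [1] uses the global pseudo-dimension $d_0$, which may be infinite here. Even when it is finite, our bound replaces $d_0\log B$ by $\log B$.

### 3.3 Scale-sensitive certificate

Rank is unstable under small perturbations of the scores. To use fat-shattering dimension, we instead cover the predictor–witness pairs by few product sets on which the scores barely depend on the predictor.

**Theorem 3 (Scale-sensitive bound).** Let $\varepsilon>0$. Suppose a map $Q:\mathcal V\to\mathcal V$ takes at most $K$ values and satisfies $|\rho_\pi(v,z)-\rho_\pi(Qv,z)|\le\varepsilon$ for all $\pi,v,z$. Then

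$$
G_n\le6\varepsilon+\frac{3+11\sqrt{d(\varepsilon)}\,\log(2nK)}{\sqrt n}.
$$

**Corollary 2 (Square-root law).** If $n\ge2$, $\mathcal V=[0,1]$, and all scores are 1-Lipschitz in the prediction, then

$$
G_n\lesssim\sqrt{\mathfrak R_n\log n}+n^{-1/2}.
$$

Conversely, for every integer $1\le d\le n/512$, there are an MC objective with 1-Lipschitz scores, a distribution and a learner such that

$$
\mathfrak R_n\le12d/n
\qquad\text{and}\qquad
\mathbb E\Delta_\Phi\ge\tfrac1{12}\sqrt{d/n}.
$$

### 3.4 Population–training generalization bound

As observed in [1], Jensen's inequality compares a supremum-type population objective with its expected validation value. Combining this with (2) gives a uniform guarantee.

**Corollary 3 (One-sided population bound).** Suppose $\operatorname{Opt}=\sup$ and every $\psi_\pi$ is convex. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

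$$
\Phi(f;\mathcal D)\le\Phi_n(f;S)+\sqrt{8\log(r_n/\delta)/n}.
$$

In the setting of Corollary 1, the last term can be replaced by a constant times $\sqrt{(d\log(en/d)+\log(B/\delta))/n}$.

Rank also gives a fast rate at zero training value.

**Corollary 4 (Realizable case).** Suppose $\operatorname{Opt}=\sup$, the scores lie in $\{0,1\}$, and every $\psi_\pi$ is the identity. With probability at least $1-\delta$, every $f\in\mathcal F$ with $\Phi_n(f;S)=0$ satisfies

$$
\Phi(f;\mathcal D)\le e\lceil\log(r_n/\delta)\rceil/n.
$$

For multi-group learning, take $\rho_g(v,z)=\mathbf 1\{x\in g,\ v\ne y\}$ and binary predictors of VC dimension at most $d\in[1,n]$ on each group $g$. By Lemma 1, with probability at least $1-\delta$, every predictor consistent with $S$ satisfies

$$
\Pr(X\in g,\ f(X)\ne Y)\lesssim\frac{d\log(en/d)+\log(1/\delta)}n
\quad\text{simultaneously for all }g. \tag{4}
$$

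## 4 Related Work

The closest work is [1], which introduced the framework and the selector gap, building on [3, 4]. Uniform convergence for multicalibration was studied by Shabat, Cohen and Mansour [5]. Rosenberg et al. [6] reduce it to guarantees on single groups. Both control every category separately and pay for the number of groups.

Ardeshir et al. [7] already use the VC dimension on a single group, for classes whose global dimension may be infinite. They prove (4) for each fixed group. Their simultaneous bound has $d+d_{\rm grp}$ in place of $d$, where $d_{\rm grp}$ is the VC dimension of the group family. Corollary 4 removes this term for the same learners. Bergam, Deng and Hsu [8] study a one-inclusion graph learner for that problem.

Maurer and Pontil [9] bound nonlinear statistics by Gaussian complexity when their mixed second differences are $O(n^{-2})$. A maximum of two averages can already have mixed differences of order $1/n$. Theorem 2 shows that their conclusion does not extend to general MC objectives.

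Several ideas in our proofs have earlier sources:

- Iterating a four-point inequality over the cube goes back to Enflo [10]; see [11] for a weighted version.
- Our potential measures the relative position of two weighted flags, as in the geometry of non-archimedean norms [12]. Alternating the level sets of two nearby functions is the interleaving device of persistent homology [13].
- Lemma 3 is the polynomial proof of Sauer's lemma [14, 15].
- Lemma 4 combines Yannakakis's clique-versus-independent-set protocol [16] with the counting of shattered sets in [17, 18].
- The comparison of fat-shattering and Rademacher complexities appears in [19].

We are not aware of an earlier version of the rank inequality (2).

## 5 Conclusion and Limitations

Frozen complexity controls the re-optimized gap without further complexity assumptions. The price is a square root of a logarithm under pseudo-dimension, and a square root of the rate under Rademacher complexity.

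The upper and lower bounds in Corollary 2 differ by $\sqrt{\log n}$. Our population bounds are one-sided, since a rich witness class can inflate the empirical value of even a fixed predictor.

The frozen complexities also cannot be replaced by their expectations under $\mathcal D$. To see this, take MC with non-atomic inputs, $Y=0$ and $\mathcal H=\{1\}$, and let both $\mathcal F$ and $\mathcal C$ consist of indicators of finite sets. Each frozen objective almost surely vanishes on all of $\mathcal F$. Yet the learner that returns the indicator of its training inputs has $\Delta_\Phi=-1$.

## Appendix A. Proofs of the upper bounds

Replacing $\psi_\pi$ by $-\psi_\pi$ turns an infimum into a supremum and negates the gap. Since $\Gamma_{f,\tilde z}(\overline u)=-\Gamma_{f,\tilde z}(u)$, we may assume $\operatorname{Opt}=\sup$.

We will use one moment estimate. Let $D$ be a sum of independent symmetric $\{0,\pm1\}$-valued variables with total variance $\nu\ge1$. Then $\mathbb ED^4\le\nu+3\nu^2\le4\nu^2$, so Hölder's inequality gives

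$$
\mathbb E|D|\ge\frac{(\mathbb ED^2)^{3/2}}{(\mathbb ED^4)^{1/2}}\ge\frac{\sqrt\nu}2. \tag{5}
$$

### A.1 Proofs for Section 3.1: rank bound

**Lemma 2 (Union bound by rank).** Let $(C_j)_{j\in J}$ be a finite family of subsets covering a nonempty set $\mathcal G$. Suppose their indicators span a space of dimension $r$. Let $\beta>0$, and let $\xi:\{0,1\}^n\to\mathbb R^J$ satisfy $\|\xi(u)-\xi(u')\|_\infty\le\beta$ whenever $u,u'$ differ in one coordinate. Put $H_f(u)=\max_{j:f\in C_j}\xi_j(u)$. Then, for $\lambda>0$,

$$
\mathbb E\exp\Big\{\lambda\sup_{f\in\mathcal G}\big(H_f(\overline U)-H_f(U)\big)\Big\}\le r\cosh(\lambda\beta)^n.
$$

*Proof.* For $A,B\subseteq J$, define

$$
\operatorname{rk}(A)=\dim\operatorname{span}\{\mathbf 1_{C_j}:j\in A\},
\qquad
g(A,B)=\operatorname{rk}(A\cup B)-\operatorname{rk}(A)\ge0.
$$

For $\mathbf x,\mathbf y\in\mathbb R^J$, write $\{\mathbf x\ge s\}=\{j:\mathbf x_j\ge s\}$ and define

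$$
\Psi(\mathbf x,\mathbf y)=\lambda^2\iint_{\mathbb R^2}e^{\lambda(t-s)}\,g\big(\{\mathbf x\ge s\},\{\mathbf y\ge t\}\big)\,ds\,dt.
$$

The integrand vanishes if $s\le\min_j\mathbf x_j$ or $t>\max_j\mathbf y_j$, so $\Psi$ is finite.

*Step 1: $\Psi$ dominates every gap.* Fix $f$, and put $a=\max_{j:f\in C_j}\mathbf x_j$ and $b=\max_{j:f\in C_j}\mathbf y_j$. If $s>a$, every indicator indexed by $\{\mathbf x\ge s\}$ vanishes at $f$. If $t\le b$, some indicator indexed by $\{\mathbf y\ge t\}$ does not. Thus $g\ge1$ on this quadrant, and integration gives

$$
\Psi(\mathbf x,\mathbf y)\ge e^{\lambda(b-a)}. \tag{6}
$$

*Step 2: the diagonal value.* There are reals $\theta_1,\dots,\theta_r$ such that $\operatorname{rk}\{\mathbf x\ge s\}=\#\{i:\theta_i\ge s\}$ for all $s$. Hence

$$
g(\{\mathbf x\ge s\},\{\mathbf x\ge t\})=\#\{i:t\le\theta_i<s\}.
$$

Each $i$ contributes one to $\Psi$, so

$$
\Psi(\mathbf x,\mathbf x)=r. \tag{7}
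$$

*Step 3: a four-point inequality.* Suppose $\|\mathbf x^0-\mathbf x^1\|_\infty\le\beta$ and $\|\mathbf y^0-\mathbf y^1\|_\infty\le\beta$. We claim that

$$
\Psi(\mathbf x^0,\mathbf y^1)+\Psi(\mathbf x^1,\mathbf y^0)
\le\cosh(\lambda\beta)\big[\Psi(\mathbf x^0,\mathbf y^0)+\Psi(\mathbf x^1,\mathbf y^1)\big]. \tag{8}
$$

Fix $s,t\in[0,2\beta)$. For $k,l\in\mathbb Z$, put

$$
A_k=\{\mathbf x^{k\bmod2}\ge s+k\beta\},
\qquad
B_l=\{\mathbf y^{l\bmod2}\ge t+l\beta\},
\qquad
g_{k,l}=g(A_k,B_l).
$$

The hypotheses give $A_{k+1}\subseteq A_k$ and $B_{l+1}\subseteq B_l$. Both chains equal $J$ at sufficiently negative indices and are empty at sufficiently positive ones. Consider the mixed differences

$$
\begin{aligned}
m_{a,b}&=g_{a,b}-g_{a-1,b}-g_{a,b+1}+g_{a-1,b+1}\\
&=\operatorname{rk}(A_a\cup B_b)+\operatorname{rk}(A_{a-1}\cup B_{b+1})-\operatorname{rk}(A_{a-1}\cup B_b)-\operatorname{rk}(A_a\cup B_{b+1}).
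\end{aligned}
$$

The union of the first two sets is the third, and their intersection contains the fourth. Submodularity and monotonicity of rank therefore give $m_{a,b}\ge0$. Only finitely many of these numbers are nonzero. Since $g_{k,l}=0$ whenever $A_k=J$ or $B_l=\varnothing$, telescoping gives

$$
g_{k,l}=\sum_{a\le k}\sum_{b\ge l}m_{a,b}.
$$

Put $q=e^{-\lambda\beta}$. Substitute this expansion into $\sum q^{k-l}g_{k,l}$, restricted to one parity of $k+l$. With $k=a+i$ and $l=b-j$, the coefficient of $m_{a,b}q^{a-b}$ is one of

$$
\sum_{\substack{i,j\ge0\\i+j\text{ even}}}q^{i+j}=\frac{1+q^2}{(1-q^2)^2},
\qquad
\sum_{\substack{i,j\ge0\\i+j\text{ odd}}}q^{i+j}=\frac{2q}{(1-q^2)^2}.
$$

Changing the parity of $k+l$ exchanges these two numbers. Each is at most $(1+q^2)/(2q)=\cosh(\lambda\beta)$ times the other. Hence

$$
\sum_{k+l\text{ odd}}q^{k-l}g_{k,l}\le\cosh(\lambda\beta)\sum_{k+l\text{ even}}q^{k-l}g_{k,l}.
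$$

Multiply by $\lambda^2e^{\lambda(t-s)}$ and integrate over $[0,2\beta)^2$. As $k$ runs through one parity class, the intervals $[k\beta,(k+2)\beta)$ partition $\mathbb R$, and likewise for $l$. The resulting inequality is (8).

*Step 4: exchanging the pairs.* Let $U^{(i)}$ be $U$ with its first $i$ coordinates flipped, and put $E_i=\mathbb E\Psi(\xi(U),\xi(U^{(i)}))$. Condition on all selectors except $U_i$. Let $\mathbf x^b$ and $\mathbf y^b$ be the values of $\xi(U)$ and $\xi(U^{(i-1)})$ when $U_i=b$. In that case $\xi(U^{(i)})=\mathbf y^{1-b}$.

Thus (8) gives $E_i\le\cosh(\lambda\beta)E_{i-1}$. By (7), $E_0=r$. By (6), $E_n$ bounds the expectation in the lemma. ∎

**Proof of Theorem 1.** We may assume that $r=r(\mathcal G,\tilde z)$ is finite. An $r$-dimensional space of functions has $r$ coordinates that determine its elements, so there are at most $2^r$ distinct cells. For each cell $C$, define

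$$
\xi_C(u)=\sup\{\phi_\pi(f;\tilde z_u): f\in C,\ \pi\text{ has }C\text{ as a cell}\}.
$$

For each such $\pi$, the value $\phi_\pi(f;\tilde z_u)$ is the same for all $f\in C$. Therefore $\Phi_n(f;\tilde z_u)=\max_{C\ni f}\xi_C(u)$. Each $\xi_C$ is finite and has differences at most $2/n$, so Lemma 2 proves (2).

Let $H(u)=\sup_{f\in\mathcal G}\Gamma_{f,\tilde z}(u)$. Since $\cosh x\le e^{x^2/2}$, we have

$$
\mathbb Ee^{\lambda H(U)}\le r\,e^{2\lambda^2/n}. \tag{9}
$$

Antisymmetry gives $\sup_f|\Gamma_{f,\tilde z}(u)|=\max\{H(u),H(\overline u)\}$. With $\mathcal G=\mathcal F$, Jensen's inequality yields $G_n\le\lambda^{-1}\log(2r_n)+2\lambda/n$. Optimizing $\lambda$ proves the bound on $G_n$.

For (3), condition on $(T,\widetilde Z)$ and take $\mathcal G=\mathcal G_{T,\widetilde Z}$. Then $\Delta_\Phi\le H(U)$ and $-\Delta_\Phi\le H(\overline U)$. The Donsker–Varadhan inequality and (9) give

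$$
\pm\lambda\,\mathbb E[\Delta_\Phi\mid T,\widetilde Z]
\le D(P_{U\mid T,\widetilde Z}\,\|\,\mathrm{Unif})+\log r(\mathcal G_{T,\widetilde Z},\widetilde Z)+2\lambda^2/n.
$$

The expected divergence is $I(T;U\mid\widetilde Z)$. Average and optimize $\lambda$. ∎

### A.2 Proofs for Section 3.2: pseudo-dimension

**Lemma 3.** Let $\mathcal T\subset\mathbb R^m$ be finite, with pseudo-dimension at most $d$ as a class of functions on $[m]$. Every real function on $\mathcal T$ is a linear combination of functions that each depend on at most $d$ coordinates.

*Proof.* The monomials $\prod_{i\in I}\mathbf 1\{t_i\ge a_i\}$ span all functions on $\mathcal T$. If $|I|>d$, some pattern on $I$ at these levels is absent. Thus, for some $I_+\subseteq I$,

$$
\prod_{i\in I_+}\mathbf 1\{t_i\ge a_i\}\prod_{i\in I\setminus I_+}\big(1-\mathbf 1\{t_i\ge a_i\}\big)=0\quad\text{on }\mathcal T.
$$

Expanding expresses the original monomial through monomials on proper subsets of $I$. Induct on $|I|$. ∎

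**Proof of Lemma 1.** List the supersample as $z_1,\dots,z_{2n}$. Apply Lemma 3 to the score tables of one witness. Its $i$th score is a function of $f(x_i)$. Hence each of its cell indicators is a linear combination of functions of at most $d$ predictions.

Fix $v_0\in\mathcal V$. All such functions lie in the span of

$$
f\longmapsto\prod_{i\in I}\mathbf 1\{f(x_i)=v_i\},
\qquad |I|\le d,\quad v_i\ne v_0.
$$

This list does not depend on the witness. Counting it and using $\sum_{k\le d}\binom{2n}k\le(2en/d)^d$ proves the lemma. ∎

Theorem 1, Lemma 1 and the trivial bound $G_n\le2$ give the upper bound in Theorem 2.

**Proof of Corollary 1.** Put $q=\lceil n/d\rceil$ and $Qv=\lfloor qv\rfloor/q$. For interval tests, follow [1] and replace only the residual $y-v$ by $y-Qv$. For Lipschitz tests, also replace $h(v)$ by $h(Qv)$. Every score, and hence every empirical or population objective, changes by at most $2d/n$.

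Fix one interval test, or treat all Lipschitz tests together. The new scores depend on $v$ only through a nondecreasing map $Q'$ with at most $q+3$ values. This map records the grid interval of $v$ and, for an interval test, whether $v$ lies below, inside or above the test interval.

The cells for a group $c$ are therefore determined by the vectors $(Q'f(x_i))_{i:c(x_i)>0}$. Composition with a nondecreasing map does not increase pseudo-dimension, so Lemma 3 applies. As in Lemma 1, the cell indicators for all groups lie in one space of dimension at most $(2en(q+3)/d)^d$. Summing over the $B$ cases bounds the rank of the new objective by

$$
B\,\big(2en(q+3)/d\big)^d. \tag{10}
$$

Its logarithm is $O(\log B+d\log(en/d))$. Apply Theorem 1 and add the rounding error. ∎

### A.3 Proofs for Section 3.3: scale-sensitive bound

Fix points $z_1,\dots,z_m$ with $m\ge2$, a set $V\subseteq\mathcal V$ of at most $K$ values, a nonempty $\mathcal A\subseteq V^m$, and $\tau>0$.

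An *edge* is a pair $e=(i,\{v,v'\})$ with $i\in[m]$ and distinct $v,v'\in V$. A witness *separates* it if $|\rho_\pi(v,z_i)-\rho_\pi(v',z_i)|>\tau$. A *box* is a set of edges with distinct indices. For $\mathcal B\subseteq\mathcal A$ and $P\subseteq\Pi$, let $\mathcal K(\mathcal B,P)$ be the family of boxes with two properties:

- every choice of one endpoint from each edge is realized by a vector in $\mathcal B$;
- a single witness in $P$ separates all the edges.

This family is monotone in both arguments. It contains the empty box when both are nonempty.

**Lemma 4 (Rectangle cover).** Suppose every box in $\mathcal K(\mathcal A,\Pi)$ has at most $d$ edges. Then $\mathcal A\times\Pi$ is covered by $N\le\exp\{15d\log^2(mK)\}$ nonempty rectangles $\mathcal B\times P$, each satisfying

$$
|\rho_\pi(a_i,z_i)-\rho_\pi(a_i',z_i)|\le\tau
\qquad(a,a'\in\mathcal B,\ \pi\in P,\ i\in[m]). \tag{11}
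$$

*Proof.* Fix a nonempty rectangle $\mathcal B\times P$ and an index $i$. Put $\kappa=|\mathcal K(\mathcal B,P)|$ and $\mathcal B_v=\{a\in\mathcal B:a_i=v\}$. Let $P_e$ be the witnesses in $P$ that separate $e=(i,\{v,v'\})$. We claim that

$$
|\mathcal K(\mathcal B_v,P)|+|\mathcal K(\mathcal B_{v'},P)|+|\mathcal K(\mathcal B,P_e)|\le2\kappa. \tag{12}
$$

Indeed, a box $E$ in all three families cannot use index $i$. The box $E\cup\{e\}$ then belongs to $\mathcal K(\mathcal B,P)$ but to neither of the first two families. This injects the boxes counted three times into those counted at most once, proving (12).

Call $v$ *heavy* if $|\mathcal K(\mathcal B_v,P)|>2\kappa/3$. Call an edge at index $i$ heavy if both endpoints are heavy. Cover $\mathcal B\times P$ by the following rectangles, discarding empty ones:

1. $\mathcal B_v\times P$, for each value $v$ that is not heavy;
2. $\mathcal B_v\times P_e$, for each heavy value $v$ and heavy edge $e$;
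3. $\{a\in\mathcal B:a_i\text{ is heavy}\}\times\{\pi\in P:\pi\text{ separates no heavy edge}\}$.

Each satisfies (11) at index $i$. There are at most $K^3$ rectangles of the first two types. Each of these has at most $2\kappa/3$ boxes, by definition for type 1 and by (12) for type 2.

Starting from $\mathcal A\times\Pi$, apply this construction successively for $i=1,\dots,m$. The initial number of boxes is $\kappa_0\le(1+mK^2)^d\le(mK)^{2d}$. Along any branch, types 1 and 2 occur at most $\log_{3/2}\kappa_0$ times. Their indices and choices determine the final rectangle. Since $1+mK^3\le(mK)^3$,

$$
\log N\le\log_{3/2}(\kappa_0)\,\log(1+mK^3)\le\frac{6d\log^2(mK)}{\log(3/2)}\le15d\log^2(mK).\qquad∎
$$

**Remark.** Such covers cannot replace the rank argument. Let $\mathcal A$ be the indicator vectors of the independent sets of an $m$-vertex graph. For each clique $C$, let $\rho_C(v,i)=v\mathbf 1\{i\in C\}$. The frozen dimension is one, and the rank is at most $m+1$. A cover satisfying (11) with $\tau<1$ yields at most $N$ rectangles whose union is exactly the set of disjoint independent-set–clique pairs. Balodis et al. [20] show that some graphs need $\exp\{\widetilde\Omega(\log^2m)\}$ such rectangles.

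**Proof of Theorem 3.** Fix the supersample, and take $m=2n$, $\tau=4\varepsilon$ and $\mathcal A=\{(Qf(x_i))_{i\le m}:f\in\mathcal F\}$. A box in $\mathcal K(\mathcal A,\Pi)$ gives points that are $\varepsilon$-shattered by one frozen class: use the midpoints of the endpoint scores as levels. So Lemma 4 applies with $d=d(\varepsilon)$.

Pull its rectangles back to a cover $(\mathcal F_j\times P_j)_{j\le N}$ of $\mathcal F\times\Pi$. A witness in $P_j$ gives scores within $6\varepsilon$ of each other to any two predictors in $\mathcal F_j$. Put

$$
\xi_j(u)=\sup_{(f,\pi)\in\mathcal F_j\times P_j}\phi_\pi(f;\tilde z_u).
$$

By Assumption 1, these functions have differences at most $2/n$, and

$$
0\le\max_{j:f\in\mathcal F_j}\xi_j(u)-\Phi_n(f;\tilde z_u)\le6\varepsilon.
$$

Apply Lemma 2 with $r\le N$ and argue as in Theorem 1. This gives $G_n\le6\varepsilon+\sqrt{8\log(2N)/n}$. Finally, $\sqrt{8\log2}<3$ and $\sqrt{120}<11$. ∎

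**Proof of the upper bound in Corollary 2.** Suppose a frozen class $\varepsilon$-shatters $k$ points, where $1\le k\le n$. Form an $n$-tuple from them in which each occurs at least $n/(2k)$ times. Choose the pattern matching the sign of the Rademacher sum at each point. By (5), $\mathfrak R_n\ge\varepsilon\sqrt{k/(8n)}$.

If $\varepsilon>3\mathfrak R_n$, this excludes $k=n$ and gives $d(\varepsilon)\le8n\mathfrak R_n^2/\varepsilon^2$. Apply Theorem 3 with a grid of $K=n$ points and

$$
\varepsilon=\sqrt{\mathfrak R_n\log n}+3\mathfrak R_n+1/n.
$$

We obtain $G_n\lesssim\varepsilon+n^{-1/2}+\mathfrak R_n\log(n)/\varepsilon$. The claim follows because $\mathfrak R_n\le1$. ∎

### A.4 Proofs for Section 3.4: population bounds

**Proof of Corollary 3.** Convexity gives $\Phi(f;\mathcal D)\le\mathbb E\Phi_n(f;S')$ for each $f$. Since $S$ and $S'$ are independent, conditional Jensen and (9) give

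$$
\mathbb E\exp\Big\{\lambda\sup_f\big(\Phi(f;\mathcal D)-\Phi_n(f;S)\big)\Big\}\le r_ne^{2\lambda^2/n}.
$$

By Markov's inequality with $\lambda=nt/4$, the supremum exceeds $t$ with probability at most $r_ne^{-nt^2/8}$. For the MC statement, apply this to the rounded objective and use (10). ∎

**Proof of Corollary 4.** Put $k=\lceil\log(r_n/\delta)\rceil$. We may assume $k\le n$. Let $\omega(S)$ be the supremum of $\Phi(f;\mathcal D)$ over predictors with $\Phi_n(f;S)=0$, or zero if there are none.

Draw $n+k$ independent points. Call a $k$-element index set $E$ *exposed* if there are $f_E$ and $\pi_E$ such that $\pi_E$ gives $f_E$ score one throughout $E$, while every witness gives $f_E$ score zero outside $E$.

Let $C_E$ be the cell of $\pi_E$ containing $f_E$, with a point repeated if necessary to obtain $2n$ points. If $f_{E'}\in C_E$, then $E\subseteq E'$, and so $E=E'$. The indicators $\mathbf 1_{C_E}$ are therefore linearly independent. Hence at most $r_n$ sets are exposed.

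Given the first $n$ points $S$, the last $k$ indices are exposed with probability at least $\omega(S)^k$. Exchangeability gives

$$
\mathbb E\,\omega(S)^k\le r_n\binom{n+k}{k}^{-1}\le r_n(k/n)^k.
$$

Thus $\Pr\{\omega(S)>ek/n\}\le r_ne^{-k}\le\delta$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 A multicalibration construction

The predictor below marks one witness in each of $d$ blocks. The mark is usually strong enough to make that witness optimal. The learner can therefore steer the search toward the witness with the most favorable training noise.

**Proposition 1.** Let $d,L\ge1$ be integers, and let $0<\gamma\le1$ satisfy $\gamma^2n\ge128\,dL4^L$. There are an MC objective with $\mathcal H=\{1\}$, a distribution, and a deterministic learner with predictions in $\{0,\gamma,1\}$ such that

$$
\operatorname{Pdim}(\mathcal F)\le d,
\qquad d_{\rm fr}\le d,
\qquad \mathfrak R_n\le\frac\gamma2\sqrt{\frac dn},
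\qquad \mathbb E\Delta_\Phi\ge\frac1{12}\sqrt{\frac{dL}n}.
$$

*Proof.* Let $\Omega=\{\pm1\}^L$ and $Y=0$. Put half of the input mass uniformly on the *noise points* $(j,i,\zeta)\in[d]\times[L]\times\{\pm1\}$. Put the other half uniformly on the *markers* $(j,w)\in[d]\times\Omega$. For $a,b\in\Omega^d$, define predictors and groups by

$$
\begin{aligned}
f_a(j,i,\zeta)&=1, & f_a(j,w)&=\gamma\mathbf 1\{w=a_j\},\\
c_b(j,i,\zeta)&=\mathbf 1\{\zeta=b_{j,i}\}, & c_b(j,w)&=\mathbf 1\{w=b_j\}.
\end{aligned}
$$

*Complexity.* A set pseudo-shattered by $\mathcal F$ contains no noise point and at most one marker per block $j$. Hence $\operatorname{Pdim}(\mathcal F)\le d$.

A frozen score depends on $a$ only through the $d$ bits $\mathbf 1\{a_j=b_j\}$, so $d_{\rm fr}\le d$. The $j$th bit changes the score by $\gamma$ at the marker $(j,b_j)$ and nowhere else. If that marker occurs $n_j$ times in an $n$-tuple, the Rademacher average is at most $\frac{\gamma}{2n}\sum_j\sqrt{n_j}\le\frac\gamma2\sqrt{d/n}$.

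*The objective.* For a sample, let $N_j$ count the noise points in block $j$, and let $M_{j,w}$ count the marker $(j,w)$. Let $D_{j,i}$ be the count of $(j,i,+1)$ minus the count of $(j,i,-1)$. The optimization separates over blocks:

$$
n\Phi_n(f_a;S)=\sum_{j=1}^d\max_{w\in\Omega}\Big\{\frac{N_j+\langle w,D_j\rangle}2+\gamma M_{j,w}\mathbf 1\{w=a_j\}\Big\}. \tag{13}
$$

The learner chooses $a_{j,i}=-\operatorname{sign}(D_{j,i})$, with $\operatorname{sign}(0)=1$. Put

$$
R_j=\|D_j\|_1,
\qquad M_j=M_{j,a_j},
\qquad \nu=\frac n{2dL},
\qquad \mu=\frac n{2d\,2^L}.
$$

Condition on the positions and values of the noise observations. This fixes $a$, and the conditional law of $M_{j,w}$ does not depend on $w$. Hence $M_j$ is unconditionally binomial, with mean $\mu$ and variance at most $\mu$.

The hypothesis says $\gamma\sqrt\nu\ge8\cdot2^L$, so $\nu\ge1$. By (5) and Cauchy–Schwarz, $\mathbb ER_j\ge L\sqrt\nu/2$ and $\mathbb ER_j^2\le L^2\nu$.

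*The gap.* On the training sample, the $j$th term of (13) is at most

$$
\frac{N_j}2+\max\Big\{\gamma M_j-\frac{R_j}2,\frac{R_j}2\Big\}
=\frac{N_j}2+\gamma M_j-\frac{R_j}2+(R_j-\gamma M_j)_+.
$$

On the validation sample, choosing $w=a_j$ shows that this term has expectation at least $\mathbb EN_j/2+\gamma\mu$. Therefore

$$
\frac nd\,\mathbb E\Delta_\Phi\ge\frac{L\sqrt\nu}4-\mathbb E(R_1-\gamma M_1)_+.
$$

Apply $(x-t)_+\le x^2/(4t)$ with $x=R_1+\gamma|M_1-\mu|$ and $t=\gamma\mu$. This gives

$$
\mathbb E(R_1-\gamma M_1)_+
\le\frac{L^2\nu+\gamma^2\mu}{2\gamma\mu}
=\frac{L2^L}{2\gamma}+\frac\gamma2
\le\frac{L2^L}\gamma
\le\frac{L\sqrt\nu}8.
$$

Thus $\mathbb E\Delta_\Phi\ge dL\sqrt\nu/(8n)\ge\frac1{12}\sqrt{dL/n}$. ∎

Taking $L=1$ and $\gamma=\sqrt{512d/n}$ proves the lower bound in Corollary 2.

### B.2 Completion of Theorem 2

If $n\ge1024d$, take $\gamma=1$ and $L=\lfloor\log_8(n/(128d))\rfloor$. Proposition 1 applies because $L4^L\le8^L$. It gives binary predictors of VC dimension at most $d$ with

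$$
\mathbb E\Delta_\Phi\gtrsim\sqrt{d\log(n/d)/n}. \tag{14}
$$

For the dependence on $K$, instead put $L=\min\{\lfloor\log_2K\rfloor,\lfloor n/d\rfloor\}$ and $\mathcal V=\{\pm1\}^L$. Let the input be uniform on $[d]\times[L]\times\{\pm1\}$, and ignore the label. For $a,b\in\mathcal V^d$, define

$$
f_a(j,i,\zeta)=a_j,
\qquad
\rho_b\big(v,(j,i,\zeta)\big)=\mathbf 1\{v=b_j\}\,\mathbf 1\{\zeta=b_{j,i}\},
$$

with identity aggregation and $\operatorname{Opt}=\sup$. Each frozen class has at most $2^d$ members, so $d_{\rm fr}\le d$.

The witness $b=a$ maximizes the score of $f_a$ at every point. With $D_{j,i}$ defined as before,

$$
\Phi_n(f_a;S)=\frac12+\frac1{2n}\sum_{j,i}a_{j,i}D_{j,i}.
$$

The learner $a_{j,i}=-\operatorname{sign}(D_{j,i})$ has expected validation value $1/2$. Since $\operatorname{Var}(D_{j,i})=n/(dL)\ge1$, (5) gives

$$
\mathbb E\Delta_\Phi\ge\tfrac14\sqrt{dL/n}\gtrsim\min\{1,\sqrt{d\log K/n}\}. \tag{15}
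$$

For $n\ge1024d$, the larger of (14) and (15) has the required order. For $n<1024d$, we have $\log(nK/d)\le11\log K$, so (15) suffices. ∎
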